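\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=14.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ls}{\lambda_{\mathrm{s}}}
\newcommand{\lf}{\lambda_{\mathrm{f}}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Compatible conditional intensities for Gibbsian T-tessellations,
and a Hammersley--Clifford theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudolikelihood inference for Gibbsian T-tessellations involves a model only through its split and flip Papangelou conditional intensities. Ki\^eu and Adamczyk-Chauvat proved that these two functions determine the model.

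This report answers the converse question: which pairs of functions are the conditional intensities of a model? Two positive functions derive from an unnormalized density if and only if the intensities multiply to one along almost every closed sequence of at most five splits, merges and flips. Five cannot be replaced by four. When the functions are bounded, the density can be normalized. The proof rests on two geometric facts: the T-tessellations carried by $n$ generic lines are the vertices of an explicit simple polyhedron of dimension $2n$, and they are connected by flips alone.

The last part of the report gives a Hammersley--Clifford theorem. The intensities depend only on the cells being modified if and only if the density is a product over cells and vertices. Vertex factors cannot be dispensed with, and all factors can be computed from the split intensity.
\end{abstract}

\tableofcontents

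\section{Introduction}

A T-tessellation divides a planar domain by segments whose ends lie inside other segments or on the boundary. Ki\^eu, Adamczyk-Chauvat, Monod and Stoica \cite{KAMS} defined Gibbs distributions on such tessellations through densities with respect to a completely random model, whose existence is due to Kahn \cite{Kahn}. Any T-tessellation can be turned into any other by three kinds of moves: splits, merges and flips. The factors by which these moves change the density are the Papangelou conditional intensities. Ki\^eu and Adamczyk-Chauvat \cite{KA} built a pseudolikelihood on them and proved that they determine the distribution.

The purpose of this report is to identify the functions that occur as conditional intensities, first in general and then under a locality assumption. The question arises as soon as one wishes to specify a model directly by the quantities that enter the pseudolikelihood. For point processes both answers are classical. A positive function $\lambda$ derives from an unnormalized density if and only if
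\begin{equation}\label{eq:pp}
\lambda(x;X)\,\lambda(y;X\cup\{x\})=\lambda(y;X)\,\lambda(x;X\cup\{y\}),
\end{equation}
see \cite{MWM}. Local intensities are described by theorems of Hammersley--Clifford type \cite{Besag,RK,BM}. These results use the fact that points can be deleted in any order. A T-tessellation may have no removable segment at all, and the Hammersley--Clifford theorem is known to fail on some constrained spaces \cite{Mou}. To our knowledge neither question has been considered for T-tessellations. In applications, an additive form of the energy is taken as an assumption \cite{AKKPS}.

The analogue of \eqref{eq:pp} is stated in Section~\ref{sec:loops}: it is enough to check closed sequences of at most five moves, and this number is optimal. Section~\ref{sec:poly} shows that the tessellations on a given line pattern are the vertices of a simple polyhedron and are connected by flips. Sections~\ref{sec:boards} and~\ref{sec:construct} use this polyhedron to construct the density. Polytopes and flip graphs are known for other families of subdivisions, such as triangulations of a polygon \cite{Sta}, combinatorial types of rectangulations \cite{CP}, and subdivisions whose segments pass through given points \cite{Ack}. In the last of these, the operation called rotation is the flip used here, but the supporting lines are not fixed.

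Section~\ref{sec:local} contains the Hammersley--Clifford theorem. Together with flip connectivity, it tells what is identified by each of the two separate pseudolikelihoods, one for splits and one for flips, that were suggested in the conclusion of \cite{KA}.

Appendix~\ref{app:scarf} proves the version we need of a construction due to Scarf \cite{Scarf}, see also \cite{BPS}. Appendix~\ref{app:five} contains the geometric reduction to sequences of five moves.

\section{Compatibility of conditional intensities}

\subsection{Gibbsian T-tessellations}

Let $D$ be a compact convex polygon. A \emph{pattern} is a finite set $L$ of lines hitting the interior of $D$. It is \emph{generic} if no line is vertical or contains a corner of $D$, no two lines are parallel or meet on $\partial D$, and no three are concurrent. Only generic patterns are considered.

A T-tessellation $T\in\T(L)$ is a family of non-degenerate closed segments $\sigma_l\subset l\cap D$, $l\in L$, with disjoint interiors, such that each end lies on $\partial D$ or in the interior of another segment. Interiors of segments are always relative interiors. We write $L=L(T)$. The $2|L|$ ends are the \emph{vertices} of $T$. At an internal vertex $v$, the line of the segment that ends there is $\operatorname{stem}(v)$ and the other line is $\operatorname{bar}(v)$. The cells of $T$ are convex polygons. A segment is \emph{blocking} if its interior contains a vertex. There are three kinds of \emph{moves}.
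\begin{description}
\item[Split] A chord of a cell is added, on a new line.
\item[Merge] A segment that is not blocking is deleted.
\item[Flip] One end of a blocking segment is drawn back to the nearest vertex inside the segment, called the \emph{pivot}. The segment that ended at the pivot is then prolonged until it meets a segment or $\partial D$.
\end{description}
Splits and merges undo each other, and a flip is undone by a flip with the same pivot. A tessellation is \emph{nested} if it is obtained from the empty one by splits.

The completely random T-tessellation has the distribution
\[
\mu(A)\propto\sum_{n\ge0}\frac1{n!}\int \bigl|A\cap\T(\{l_1,\dots,l_n\})\bigr|\,dl_1\cdots dl_n ,
\]
where $dl$ is the invariant measure on lines hitting $D$. By \cite[Theorem 2.2]{Kahn}, this measure is finite and $T\mapsto K^{|L(T)|}$ is $\mu$-integrable for every $K>0$. A positive density $h$ with respect to $\mu$ has the split and flip intensities
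\begin{equation}\label{eq:pap}
\ls(s,T)=\frac{h(sT)}{h(T)},\qquad \lf(f,T)=\frac{h(fT)}{h(T)} ,
\end{equation}
for $\mu$-almost all $T$, all flips $f$, and splits $s$ on almost all lines.

Null sets are handled as follows. Call a measurable class $\G$ of generic patterns \emph{full} if it contains $\emptyset$, is closed under taking subpatterns, and contains $L\cup\{l\}$ for almost every $l$ whenever $L\in\G$. Such a class contains almost every pattern of each size. Conversely, a property of almost every pattern of each size holds throughout some full class. Indeed, by Fubini's theorem one may take the patterns $L$ such that, for every $j\ge0$ and almost all $l_1,\dots,l_j$, all subpatterns of $L\cup\{l_1,\dots,l_j\}$ are generic and have the property.

Write $\T(\G)=\bigcup_{L\in\G}\T(L)$. Then \eqref{eq:pap} holds almost everywhere if and only if it holds for all moves within $\T(\G)$, for some full class $\G$. An auxiliary line that is free to vary in an open set can always be chosen so that the pattern stays in $\G$. This will be done without further mention.

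\subsection{Balanced loops}\label{sec:loops}

Now let $\ls$ and $\lf$ be arbitrary positive measurable functions. The \emph{weight} $\omega(T,T')$ of a split or flip from $T$ to $T'$ is the logarithm of its intensity. The weight of a merge is minus the weight of the inverse split.

\begin{definition}
A \emph{loop} of length $k$ is a sequence of $k$ moves that returns to its starting tessellation. It is \emph{balanced} if its weights sum to zero. The pair $(\ls,\lf)$ is \emph{$k$-balanced} if, for some full class $\G$, all loops of length at most $k$ in $\T(\G)$ are balanced.
\end{definition}

As in Kolmogorov's criterion for reversibility \cite{Kelly}, a function $h$ satisfying \eqref{eq:pap} exists when all loops are balanced. The first main result says that very short loops suffice.

\begin{proposition}\label{prop:five}
Let $\ls$ and $\lf$ be positive and measurable. There is a positive measurable function $h$ satisfying \eqref{eq:pap} almost everywhere if and only if the pair is $5$-balanced. The function $h$ is then unique almost everywhere up to a constant factor. If moreover $\ls$ and $\lf$ are bounded, then $h$ is $\mu$-integrable, so that they are the conditional intensities of a Gibbsian T-tessellation.
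\end{proposition}

The proof is given in Section~\ref{sec:construct}.

\begin{example}
To favour the splitting of large cells, one might set $\ls(s,T)=\tau\operatorname{area}(C)^\beta$, where $C$ is the cell being split. Take two disjoint chords cutting $D$ into consecutive parts of areas $a_1,a_2,a_3$. The two orders of insertion form a loop of length four, which is balanced only if $(a_1+a_2)^\beta=(a_2+a_3)^\beta$. Hence for $\beta\neq0$ no model has this split intensity, although its pseudolikelihood can be written down.
\end{example}

\begin{example}[Four moves are not enough]
Let $\ls\equiv1$. Let $\lf=2$ if the prolonged segment has a larger slope than the shortened one, and $\lf=1/2$ otherwise. For lines $l,l'$ crossing in $D$, start from the empty tessellation, split along $l$, split one half along $l'$, flip, and merge twice. This loop has length five and is not balanced.

On the other hand, every unbalanced loop has length at least five. In such a loop there is a point $z=l\cap l'$ such that the flips with pivot $z$ have non-zero total weight. These flips exchange stem and bar at $z$, so their weights alternate in sign as long as $z$ remains a vertex. Therefore, reading the loop cyclically, $z$ is at some time created, say with stem $l$, then used as a pivot an odd number of times, and then destroyed with stem $l'$. This takes at least three moves.

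After these moves $z$ is covered by the segment on $l$ only. Before them it was covered by the segment on $l'$ only. A single move from the former situation to the latter would change both segments, so it would be a flip with pivot $z$. This is impossible since $z$ is not a vertex then. Two more moves are thus needed. The pair is bounded and $4$-balanced, yet it derives from no density.
\end{example}

\subsection{The polyhedron of a line pattern}\label{sec:poly}

Fix a pattern $L$ of $n\ge1$ lines. Its \emph{nodes} are the crossings of its lines in $D$ and the $2n$ points where they meet $\partial D$. Let $E$ be the set of the $2n$ oriented lines. The \emph{list} of $e\in E$ consists of the nodes on $e$, in order, omitting the point where $e$ enters $D$. Let $r_e(p)\in\{1,2,\dots\}$ be the rank of $p$ in this list, and $r_e(p)=0$ if $p$ is not in it. Define
\begin{equation}\label{eq:poly}
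\Pi_L=\Bigl\{x\in\R^E:\ \sum_{e:\,r_e(p)>0}5^{r_e(p)}x_e\ge1\ \text{ for every node }p\Bigr\}.
\end{equation}
A node is \emph{tight} at $x$ if its inequality is an equality.

One more operation is needed. Suppose that $\sigma_l$ is not blocking and has an internal end $q$. The \emph{slide} through $q$ deletes $\sigma_l$ and then splits, along $l$, the cell on the other side of $q$. It is a merge followed by a split, and it preserves $L$.

\begin{proposition}\label{prop:poly}
The polyhedron $\Pi_L$ is simple, of dimension $2n$. Its vertices correspond bijectively to the tessellations $T\in\T(L)$, the tight nodes being the vertices of $T$. Its bounded edges are the flips and the slides.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:scarf} of Appendix~\ref{app:scarf}. A crossing belongs to four lists. A boundary node belongs to one list, where it comes last. So the vertices of $\Pi_L$ correspond to the choices of a node $p_e$ in each list such that
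\begin{itemize}
\item[(a)] $r_e(p_{e'})<r_e(p_e)$ whenever $e'\neq e$;
\item[(b)] each node $p$ that is not chosen satisfies $r_e(p)>r_e(p_e)$ for some $e$.
\end{itemize}
Regard $p_e$ as the forward end of a segment on $e$. For the two orientations of one line, (a) says that the two ends are distinct and correctly ordered. For different lines, it says that an end lying on another line is interior to the segment of that line. Condition (b) is automatic for boundary nodes. For a crossing that is not an end, it says that one of the two segments avoids it. These are the conditions defining $\T(L)$.

The edges at $T$ are obtained by releasing one tight node $p_e$. If its segment is blocking, the flip at that end keeps all other vertices of $T$. If the segment is not blocking and its other end is internal, the slide through that other end does so. In the remaining case $x_e$ occurs in no other tight inequality, and the edge is a half-line.
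\end{proof}

\begin{proposition}\label{prop:conn}
Any two tessellations in $\T(L)$ are joined by a sequence of flips.
\end{proposition}

\begin{proof}
First suppose that $T=(\sigma_l)$ and $T'=(\sigma'_l)$ \emph{overlap}, meaning that every $\sigma_l\cap\sigma'_l$ has positive length. If $\sigma'_l\subset\sigma_l$ for all $l$, then $T=T'$, because no segment of $T'$ can be prolonged.

Otherwise some end $v$ of some $\sigma_l$ is interior to $\sigma'_l$. Then $v$ is interior to another segment $\sigma_k$, and it is not interior to $\sigma'_k$. So one of the two parts into which $v$ divides $\sigma_k$ shares no length with $\sigma'_k$. Flip the end of that part repeatedly, until $v$ has served as pivot. No segment other than $\sigma_k$ is shortened, and $\sigma_l$ is prolonged beyond $v$. Thus none of the common lengths decreases and one increases. As $\T(L)$ is finite, repeating this leads to $T'$.

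The graph of $\Pi_L$ is connected, so it remains to treat the case where $T'$ comes from $T$ by sliding $\sigma_l$ through a point $q$ of $\sigma_k$. In $T$, flip one end of $\sigma_k$ until $q$ has served as pivot. The segment on $l$ now passes through $q$, the segment on $k$ is a non-degenerate part of $\sigma_k$, and no other segment has been shortened. The result overlaps $T'$.
\end{proof}

\begin{corollary}\label{cor:flip}
Two positive densities have the same flip intensity if and only if they give the same conditional distribution of $T$ given $L(T)$.
\end{corollary}

\begin{proof}
Both statements mean that the ratio of the densities is constant on $\T(L)$ for almost every $L$.
\end{proof}

The log-pseudolikelihood of \cite{KA} is the sum of a split part and a flip part. For positive densities with finite means, the mean of each part is maximal exactly when the corresponding intensity is the true one \cite[Section 2.2]{KA}. By Corollary~\ref{cor:flip}, the flip part identifies the conditional distribution given the lines, and nothing more.

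\subsection{Boards}\label{sec:boards}

To describe small faces of $\Pi_L$, we consider tessellations in which a few choices are left open.

A \emph{frame} is defined like a T-tessellation, except that two segments may also have a common end. Such a point is an \emph{elbow}, and the two segments are its \emph{arms}. A \emph{ray} starts on the frame or on $\partial D$ and runs straight through $D$ until it first meets the frame or $\partial D$ again. A \emph{switch} is a pair of rays of one of two kinds:
\begin{itemize}
\item the two rays that prolong the arms of an elbow;
\item an \emph{option}, made of a ray on a new line and a formal empty ray.
\end{itemize}

\begin{definition}
A \emph{board} consists of a frame, the switches of all its elbows, and finitely many options on distinct lines, all lines together forming a generic pattern. A \emph{state} of the board is a T-tessellation obtained by choosing one ray in each switch and adding an initial part of it to the frame.
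\end{definition}

The part added has positive length unless the ray is empty. States exist: draw the chosen rays one after another, each up to its first obstacle. By genericity, a non-empty ray ends in the interior of a frame segment or of a side of $D$, and two rays of different switches are either disjoint or cross at a point interior to both.

\begin{lemma}\label{lem:board}
The states of a board with $d\ge1$ switches are the vertices of a simple $d$-dimensional polytope whose edges are moves. Its facets are the polytopes of the following boards with $d-1$ switches.
\begin{itemize}
\item For each ray $a$, the board $[a]$: add $a$ to the frame and delete its switch.
\item For each crossing of two rays $a$ and $b$, the board $[a\cap b]$: add the parts of $a$ and $b$ up to the crossing, and replace their switches by that of the new elbow.
\end{itemize}
In both cases the remaining rays are cut where they meet the enlarged frame, so no new crossing appears.
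\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:scarf} with $E$ the set of the $2d$ rays. Take one node for each switch, one for each crossing, and a terminal node for each ray, empty or not. The list of a ray consists of its switch, its crossings in order, and its terminal node.

Consider the face where the $d$ switch nodes are tight. It is bounded, since $x>0$ and $5x_a+5x_{a'}=1$ for each switch $\{a,a'\}$. At a vertex of this face, one ray of each switch stops at the switch node and the other one, the chosen ray, stops further on. Condition (a) says that a ray stopping at a crossing ends inside the drawn part of the other ray. Condition (b) says that drawn parts do not cross. So the vertices are the states, and the face has dimension $d$. The states at which a given terminal node or crossing is tight are those of $[a]$ or of $[a\cap b]$. This gives the facets.

An edge at a state releases the node at which a chosen ray stops. If that ray is empty, draw the other ray of the option, which is a split. If it is a non-empty ray of an option and blocks no other ray, erase it, which is a merge. Otherwise flip its end. In each case the result is another state with the remaining tight nodes unchanged.
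\end{proof}

In particular, a board with two switches and $\nu$ crossings defines a loop of length $4+\nu$, where $0\le\nu\le4$. The board is called balanced if this loop is. The next lemma is proved in Appendix~\ref{app:five}.

\begin{lemma}\label{lem:reduce}
Let $\G$ be a full class such that all loops of length at most five in $\T(\G)$ are balanced. Then every board with two switches whose pattern lies in $\G$ is balanced.
\end{lemma}

\subsection{Construction of the density}\label{sec:construct}

\begin{proof}[Proof of Proposition~\ref{prop:five}]
If $h$ exists, the weights along a loop telescope. Conversely, let $\G$ be a full class on which loops of length at most five are balanced. Loops of length two give $\omega(T',T)=-\omega(T,T')$. Give each slide the total weight of its merge and its split.

\emph{Step 1: a potential for each pattern.} Let $L\in\G$ have $n\ge1$ lines. We show that the weights sum to zero around each bounded two-dimensional face $F$ of $\Pi_L$. The vertices of $F$ are the tessellations having a certain set $W$ of $2n-2$ nodes among their vertices. Since $F$ is a polygon, it is enough to find one simple cycle of total weight zero in its graph.

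Each list contains a node of $W$, for otherwise some coordinate could increase freely in $F$. Let $w_e$ be the last node of $W$ in the list of $e$. The map $e\mapsto w_e$ is onto $W$: at any vertex of $F$, each node of $W$ is some $p_e$, and then $w_e=p_e$ by (a). Since $|E|=|W|+2$, either two nodes have two preimages each, or one node has three. All other nodes have one.

Let $\sigma^0_l$ be the convex hull of $W\cap l$. Its ends are the nodes $w_e$ for the two orientations of $l$, and these hulls do not cross. A node with one preimage is an end of a non-degenerate hull, lying on $\partial D$ or inside another hull. A node with two preimages is either an elbow of two non-degenerate hulls, or a \emph{seed}, that is, a hull reduced to a point inside another hull.

Suppose that two nodes have two preimages. The non-degenerate hulls form a frame. At each seed, place an option along its line, pointing to either side. This gives one, two or four boards with two switches, all balanced by Lemma~\ref{lem:reduce}. Those of their states that use all lines of $L$ are vertices of $F$.
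\begin{itemize}
\item If there is no seed, the loop of the board is the required cycle.
\item If there is one seed, the two loops share the flip between the two states where the option is empty. Glue them along this move and cancel it.
\item If there are two seeds, the four loops share the state where both options are empty. Each of the four splits leaving that state belongs to two loops. Glue the loops cyclically along these moves and cancel them.
\end{itemize}
In the last two cases, each remaining merge is followed by the split on the other side of the same seed. What remains is therefore a simple cycle of flips and slides in $F$, with total weight zero.

Suppose now that $q=l\cap l'$ has three preimages, say $\sigma^0_l=\{q\}$ and $q$ is an end of the non-degenerate hull $\sigma^0_{l'}$. Prolonging this end gives a tessellation $T_0\in\T(L\setminus\{l\})$. Splitting $T_0$ along $l$ on either side of $q$ gives $T_+$ and $T_-$. In both, flipping the prolonged end gives the same tessellation $T_1$. Then $T_+,T_1,T_-$ form a triangle in $F$. Its weight is that of the loop $T_0,T_+,T_1,T_-,T_0$ of length four, which is zero.

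By Lemma~\ref{lem:potential}, there is a function $H_L$ on $\T(L)$ whose increment along every flip and every slide is the weight of that operation. Put $H_\emptyset=0$.

\emph{Step 2: adding one line.} Write $L+l$ for $L\cup\{l\}$, assumed to be in $\G$. For $T\in\T(L)$ and a split $s$ of $T$ along $l$, put
\[
\kappa=H_{L+l}(sT)-H_L(T)-\omega(T,sT).
\]
The splits of two consecutive cells along $l$ give tessellations related by a slide. Hence $\kappa$ does not depend on the cell.

Let $T'$ be a flip of $T$. The common part of $T$ and $T'$ is a frame with one elbow. Add an option along $l$ starting on $\partial D$. The loop of this board consists of a split of $T$, some flips in $\T(L+l)$, a merge leading to $T'$, and the flip back to $T$. It is balanced, so $\kappa$ is the same for $T$ and $T'$. By Proposition~\ref{prop:conn}, $\kappa=\kappa(L,l)$ depends only on $L$ and $l$.

\emph{Step 3: adding two lines.} Take any $T\in\T(L)$ as a frame, with options along $l$ and $l'$. This board is balanced, which gives
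\[
\kappa(L,l)+\kappa(L+l,l')=\kappa(L,l')+\kappa(L+l',l).
\]
Hence $\Gamma(L)=\sum_i\kappa(\{l_1,\dots,l_{i-1}\},l_i)$ does not depend on the ordering of $L=\{l_1,\dots,l_n\}$. Set $H=H_L-\Gamma(L)$ on $\T(L)$. The increment of $H$ along every move is its weight, so $h=e^H$ satisfies \eqref{eq:pap} on $\T(\G)$. Put $h=1$ elsewhere.

\emph{Step 4: measurability, uniqueness and integrability.} Let $T$ have $n\ge1$ segments. An extreme point of the convex hull of their union is an end lying on $\partial D$. So there are fewer than $2n$ internal vertices, and some segment contains at most one of them in its interior. After at most one flip, that segment can be merged. It follows that $T$ is reached from the empty tessellation by at most $2n$ splits and flips. The path can be chosen measurably, by always removing the eligible segment of least slope and flipping its right end if necessary.

Now $h(T)$ is the product of the intensities along this path. This proves measurability and uniqueness. If both intensities are at most $K\ge1$, then $h(T)\le K^{2n}$, which is $\mu$-integrable.
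\end{proof}

\begin{remark}\label{rem:zeros}
In \cite{KA} a density may vanish, provided it is hereditary: $h(T)=0$ implies $h(sT)=h(fT)=0$. By Proposition~\ref{prop:conn}, the set where such a density is positive has the form $\T(\mathcal H)$, for a class $\mathcal H$ closed under taking subpatterns. Thus a hereditary model can forbid line patterns, but nothing else.

Proposition~\ref{prop:five} holds for intensities that are given and positive on the moves within such a set $\T(\mathcal H)$, with eight in place of five. Indeed auxiliary lines are used only for Lemma~\ref{lem:reduce}, and a board with two switches has a loop of length at most eight.
\end{remark}

\section{Local conditional intensities}\label{sec:local}

\subsection{Factorization over cells and vertices}

A split replaces one cell by two, and a flip replaces two cells by two others. Cells are regarded here simply as polygons.

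\begin{definition}
A real function on tessellations is \emph{local} if, on $\T(\G)$ for some full class $\G$, its increment along a move depends only on the cells destroyed and the cells created. A positive density $h$ is \emph{cell-Markov} if $\log h$ is local.
\end{definition}

The second main result describes all such densities.

\begin{proposition}\label{prop:hc}
A positive density $h$ is cell-Markov if and only if, for $\mu$-almost all $T$,
\begin{equation}\label{eq:hc}
\log h(T)=\sum_{\text{cells }C}\psi(C)+\sum_{\text{internal vertices }v}\chi\bigl(\operatorname{stem}(v),\operatorname{bar}(v)\bigr),
\end{equation}
where $\psi$ and $\chi$ are measurable and $\chi(l,l')=-\chi(l',l)$. The function $\chi$ is unique for almost all pairs of lines crossing in $D$. Apart from the normalizing constant, $\psi$ and $\chi$ can be computed from $\ls$ alone.
\end{proposition}

One direction is immediate. A split creates two vertices. A flip destroys one, creates one, and exchanges stem and bar at the pivot. All the lines involved can be read from the cells destroyed and created, so both sums in \eqref{eq:hc} are local. The converse is proved in Sections~\ref{sec:vertex} and~\ref{sec:cell}.

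\begin{corollary}\label{cor:split}
Two cell-Markov probability densities with the same split intensity are equal almost everywhere.
\end{corollary}

So the split part of the pseudolikelihood is enough to identify a cell-Markov model. This fails for general models. Splits and merges preserve the property of being nested, so doubling a density on the non-nested tessellations does not change $\ls$.

\begin{example}
The completely random, area and angle models of \cite{KA} are cell-Markov, and formula \eqref{eq:chi} below gives $\chi=0$ for all three. Now let $\alpha_l$ be the direction of $l$, take $\psi=0$, and let
\[
\chi(l,l')=\beta\sin2(\alpha_l-\alpha_{l'}),\qquad\beta\neq0 .
\]
After normalization, this is a cell-Markov model which favours stems leaning to one side. By uniqueness of $\chi$, its density is not a product over cells.
\end{example}

\subsection{The vertex potential}\label{sec:vertex}

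Let $H=\log h$ be local on $\T(\G)$. For $L\in\G$, an \emph{$L$-polygon} is an intersection of $D$ with half-planes bounded by lines of $L$, having non-empty interior. Splitting successively along its internal sides makes such a polygon $C$ a cell of a nested tessellation that uses no other line.

For $l\in L$ hitting the interior of $C$, let $c(C,l)$ be the increment of $H$ when $C$ is split along $l$. If $l$ misses the interior, put $c(C,l)=0$. Let $c(C;l_1,\dots,l_j)$ be the sum of the values of $c$ met when $C$ is cut by $l_1$, then every piece is cut by $l_2$, and so on. The successive drawings need not be T-tessellations, but each term of the sum is defined. Put
\[
\Delta(C;l,l')=c(C;l,l')-c(C;l',l).
\]

\begin{lemma}\label{lem:delta}
If $l$ and $l'$ do not cross in the interior of $C$, then $\Delta(C;l,l')=0$. If they do, then $\Delta(C;l,l')=\Delta(D;l,l')$.
\end{lemma}

\begin{proof}
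In the first case the two orders of cutting are sequences of splits leading to the same tessellation.

Let $l$ and $l'$ cross at a point $z$ interior to $C$. Let $k$ be a line that crosses $l$ inside $C$ and does not meet $l'$ in $C$. Picture $l$ as horizontal, with $k$ to the left of $l'$. The lines $k$ and $l'$ cut $C$ into three columns $C_1,C_2,C_3$, and $l$ cuts $C_i$ into an upper part $U_i$ and a lower part $V_i$:
\[
\begin{array}{c|c|c}
U_1&U_2&U_3\\ \hline
V_1&V_2&V_3
\end{array}
\]
Several indices denote a union. We claim that $\Delta(C;l,l')=\Delta(C_{23};l,l')$.

Consider a flip with pivot $z$ that replaces the cells $V_2,C_3$ by $V_{23},U_3$. It occurs between two nested subdivisions of $C_{23}$, both having $U_2$ as their other cell. So its increment is
\[
w=c(C_{23},l)+c(U_{23},l')-c(C_{23},l')-c(C_2,l).
\]
It also occurs between two nested subdivisions of $C$, both having $U_{12}$ and $V_1$ as their other cells. By locality,
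\[
w=c(C,l)+c(U_{123},l')+c(V_{123},k)-c(C,l')-c(C_{12},l)-c(V_{12},k).
\]
The first part of the lemma, applied to $k$ and $l'$ in $V_{123}$, gives
\[
c(V_{123},k)-c(V_{12},k)=c(V_{123},l')-c(V_{23},l').
\]
The two expressions of $w$ therefore read
\[
\Delta(C_{23};l,l')=w+c(V_{23},l')-c(C_3,l)=\Delta(C;l,l'),
\]
which proves the claim. The same holds with $l$ and $l'$ exchanged.

Choose two auxiliary lines close to $l'$, one on each side and not meeting $l'$ in $D$, and two such lines for $l$. The four lines bound a small quadrilateral $Q$ around $z$, interior to $C$. Four applications of the claim give $\Delta(C;l,l')=\Delta(Q;l,l')$. Likewise $\Delta(D;l,l')=\Delta(Q;l,l')$.
\end{proof}

A sum over cells contributes nothing to $\Delta$, because both orders of cutting end with the same pieces. If $l$ and $l'$ cross inside $C$, a vertex sum with antisymmetric $\chi$ contributes $2\chi(l',l)-2\chi(l,l')=4\chi(l',l)$, because the ends on $\partial C$ are the same in both orders. So the only possible choice in \eqref{eq:hc} is
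\begin{equation}\label{eq:chi}
\chi(l',l)=\tfrac14\,\Delta(D;l,l').
\end{equation}
This function is measurable and antisymmetric. Subtract its vertex sum from $H$. The difference is local, and by Lemma~\ref{lem:delta} its function $\Delta$ vanishes identically.

\begin{remark}
Locality for flips is needed here. For $H=-\sum_l\operatorname{length}(\sigma_l)^2$, the increment of a split depends only on $C$ and $l$. However, $\Delta(C;l,l')=2b_1b_2-2a_1a_2$, where $z$ divides the chords of $C$ on $l$ and $l'$ into lengths $a_1,a_2$ and $b_1,b_2$. This depends on $C$, so \eqref{eq:hc} fails.
\end{remark}

\subsection{The cell potential}\label{sec:cell}

We may now assume that $H$ is local with $\Delta\equiv0$, and we must write it as a sum over cells.

\begin{lemma}\label{lem:psi}
There is a measurable function $\psi$ such that, for all $L\in\G$,
\begin{equation}\label{eq:cob}
c(C,l)=\psi(C^+)+\psi(C^-)-\psi(C)
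\end{equation}
whenever $l\in L$ cuts an $L$-polygon $C$ into $C^+$ and $C^-$.
\end{lemma}

\begin{proof}
Fix $L=\{l_1,\dots,l_n\}$. Since $\Delta\equiv0$, exchanging two consecutive lines does not change $c(C;l_1,\dots,l_n)$. This sum is therefore independent of the order. Putting $l$ first shows that $C\mapsto-c(C;l_1,\dots,l_n)$ solves \eqref{eq:cob} on $L$-polygons.

We now select a solution that does not depend on $L$. If the lines of $L$ have $\nu$ crossings in $D$, they divide $D$ into $1+n+\nu$ regions. Two solutions differ by a function that is additive under cutting. Such a function is given by arbitrary values on the regions. In other words, it is an arbitrary linear form in the indicator of $C$, viewed as a function on the regions.

Let $l^+$ be the half-plane above $l$. Call \emph{basic} the $1+n+\nu$ polygons
\[
D,\qquad D\cap l^+,\qquad D\cap l^+\cap l'^+\quad(l,l'\text{ crossing in }D).
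\]
Their indicators form a basis of the functions on the regions. This is a simple case of the results of Varchenko and Gelfand \cite{VG}, and can be seen as follows. In a vanishing linear combination, the alternating sum over the four regions around $l\cap l'$ isolates the coefficient of $D\cap l^+\cap l'^+$, which must be zero. The jump across $l$ then isolates the coefficient of $D\cap l^+$, and only the constant is left.

Hence exactly one solution $\psi_L$ vanishes on the basic polygons. By uniqueness, $\psi_L$ restricts to $\psi_{L'}$ for $L'\subset L$. So $\psi(C)=\psi_L(C)$ is well defined, and may be computed with $L$ the set of lines of the internal sides of $C$. It is a linear combination of values of $c$, with coefficients depending only on the combinatorial position of these lines and their upper half-planes. Hence it is measurable.
\end{proof}

\begin{proof}[End of the proof of Proposition~\ref{prop:hc}]
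The function $R(T)=H(T)-\sum_C\psi(C)$ is local and is unchanged by splits. In particular it is constant on nested tessellations. We show that it is unchanged by any flip from $T$ to $T'$.

Take affine coordinates with the pivot at the origin, the deleted edge $a$ on the positive $y$-axis and the new edge on the positive $x$-axis. Let $C$ be the cell of $T$ to the right of $a$. Choose a line $k$ just to the left of the $y$-axis and not meeting it in $D$. In both $T$ and $T'$, make the split along $k$ that runs alongside $a$, from the negative $x$-axis to the segment or side on which $a$ ends. This does not change $R$. The two new tessellations still differ by a flip, which now destroys $C$ and the thin quadrilateral $S$ between $k$ and $a$.

Let $\widehat C$ be the polygon obtained from $C$ by moving its left side to $k$. The origin is interior to that side. So, for $k$ close enough to the $y$-axis, the part of $\widehat C$ with $x\le0$ and $y\ge0$ is exactly $S$.

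Take a nested tessellation having $\widehat C$ as a cell. Split $\widehat C$ along the $y$-axis and then its left part along the $x$-axis. Alternatively, split $\widehat C$ along the $x$-axis and then its lower part along the $y$-axis. These two nested tessellations differ by a flip that destroys and creates the same cells as the flip above. By locality, $R(T')=R(T)$.

Thus $R$ is constant on $\T(\G)$. The constant is absorbed by adding to $\psi(C)$ a multiple of the area of $C$. Apart from this term, \eqref{eq:chi} and Lemma~\ref{lem:psi} use only the split intensity.
\end{proof}

\section{Conclusion}

The uniqueness result of \cite{KA} now has an existence counterpart. For point processes, compatibility of conditional intensities is a condition on squares. For T-tessellations it is a condition on squares and pentagons, together with the requirement that inverse flips have inverse intensities. Among local models, nothing occurs beyond a cell potential and an antisymmetric vertex potential.

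These results also separate the roles of the two parts of the pseudolikelihood. For any positive density, the flip part identifies the conditional distribution given the lines. For a cell-Markov density, the split part identifies the whole distribution.

Some questions remain open. We do not know whether eight can be lowered in Remark~\ref{rem:zeros}. The cell potential of Lemma~\ref{lem:psi} depends on $D$ and on a reference direction, and we have not shown that it can be chosen invariant under rigid motions when the intensities are. Finally, one may look for a factorization of the models whose intensities also depend on neighbouring cells.

\appendix

\section{Scarf's polyhedron}\label{app:scarf}

The first lemma is a form of Scarf's convexity theorem for primitive sets, see \cite[Section 2.8]{Scarf} and \cite[Section 4]{BPS}. A proof is included because the present case is short and gives an explicit constant.

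Let $E$ be a finite set. To each $e\in E$ attach a non-empty ordered list of distinct nodes, with ranks $r_e(p)$ defined as in Section~\ref{sec:poly}. Assume that each node belongs to at least one and at most four lists, and that the last node of a list belongs to no other list. A \emph{placement} is a choice of a node $p_e$ in each list satisfying conditions (a) and (b) in the proof of Proposition~\ref{prop:poly}. By (a), the chosen nodes are distinct.

\begin{lemma}\label{lem:scarf}
The inequalities \eqref{eq:poly} define a simple polyhedron $\Pi$ of dimension $|E|$ contained in the positive orthant. Its vertices correspond bijectively to the placements, the tight nodes being the $p_e$.
\end{lemma}

\begin{proof}
The last node of the list of $e$ forces $x_e>0$, and $\Pi$ contains every vector with large coordinates.

Given a placement, put $y_e=5^{r_e(p_e)}x_e$. By (a), the equations expressing that all $p_e$ are tight have the form $y=\mathbf 1-My$, where $M$ is a non-negative matrix with row sums at most $3/5$. The right-hand side is a contraction preserving $[0,1]^E$. So there is a unique solution, and it satisfies $2/5\le y_e\le1$. By (b), the sum attached to any other node has a term at least $2$. Hence $x$ is a vertex whose tight nodes are exactly the $p_e$.

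Conversely, let $x$ be a vertex. Say that $e$ \emph{serves} a node $p$ of its list if $1/4\le5^{r_e(p)}x_e\le1$. Every tight node is served, each $e$ serves at most one node, and there are at least $|E|$ tight nodes. So serving is a bijection $e\mapsto p_e$ from $E$ onto the tight nodes, and $\Pi$ is simple. If (a) failed, a tight sum would have a term at least $5/4$. If (b) failed, some sum would be at most $4/5$. Thus $(p_e)$ is a placement. The two constructions are inverse to each other.
\end{proof}

As in any simple polyhedron, the faces of codimension $j$ through a vertex correspond to the sets of $j$ of its tight nodes. The next lemma is a standard consequence.

\begin{lemma}\label{lem:potential}
The graph of $\Pi$ is connected. An antisymmetric function on its oriented edges that sums to zero around every bounded two-dimensional face is the increment of a function on the vertices.
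\end{lemma}

\begin{proof}
Take as height a linear form with positive coefficients that separates the vertices. Its sublevel sets in $\Pi$ are compact. Every vertex but the lowest has a lower neighbour, which gives connectivity.

We show by induction on height that all descending paths from a vertex $x$ to the lowest vertex have the same sum. Two descending edges at $x$ span a two-dimensional face on which the height is maximal at $x$. This face is bounded. Its boundary consists of two descending paths from $x$ to its lowest vertex, and they have equal sums. Together with the induction hypothesis at the lower ends of the two edges, this proves the claim. Minus the common sum is the required function.
\end{proof}

\section{Reduction of boards to squares and pentagons}\label{app:five}

This appendix proves Lemma~\ref{lem:reduce}. Two facts are used throughout. A board with two switches and at most one crossing is balanced, by hypothesis. If all facets but one of a board with three switches are balanced, then so is the last, because the coherently oriented boundaries of the facets traverse each edge once in each direction.

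For a board with two switches, call \emph{load} the largest number of crossings on one ray. It is at most two. Call the board \emph{thin} if one ray carries all the crossings. We prove two implications.
\begin{itemize}
\item[(I)] For $\rho\in\{1,2\}$, if all thin boards of load at most $\rho$ are balanced, then so are all boards of load at most $\rho$.
\item[(II)] If all boards of load at most one are balanced, then so are all thin boards of load two.
\end{itemize}
A thin board of load at most one has at most one crossing. So (I) with $\rho=1$, then (II), then (I) with $\rho=2$ prove the lemma.

A board with two options has at most one crossing. We may therefore assume that one switch $A=\{a_1,a_2\}$ belongs to an elbow $v$. Let $B=\{b_1,b_2\}$ be the other switch. Choose affine coordinates with origin $v$, with $a_1$ on the positive $x$-axis and $a_2$ on the positive $y$-axis. The arms lie on the negative half-axes. Fix a small disc $O$ around $v$ that avoids $\partial D$ and the rays of $B$, and meets the frame only in the two arms.

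\paragraph{Cutting the corner.}
Let $j$ be a short segment from $v_1=(-\delta_1,0)$ to $v_2=(0,-\delta_2)$, with $\delta_1,\delta_2>0$ small. Taken as an option, it crosses no ray. The facets of the resulting board are the original board, the board with $j$ added to its frame, and boards without crossings. So it is enough to balance the board with $j$ added.

Now erase the parts of the arms between $v$ and $v_1,v_2$. This gives a board with the three switches
\[
A_1=\{a_1,j_1\},\qquad A_2=\{a_2,j_2\},\qquad B,
\]
where $a_i$ now starts at $v_i$, and $j_i$ prolongs $j$ beyond $v_i$. The only crossing between $A_1$ and $A_2$ is $a_1\cap a_2=v$. The facet $[a_1\cap a_2]$ is the board to be balanced. For $b\in B$, the following facets, when present, have at most one crossing.
\begin{itemize}
\item In $[b]$, only $a_1$ and $a_2$ can cross.
\item In $[b\cap a_1]$, the frame passes through $v$ and stops $a_2$ there. Only $b$ and $j_2$ can cross.
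\item In $[b\cap j_1]$, the ray $b$ cannot meet the line of $j$ again. Only $b$ and $a_2$ can cross.
\end{itemize}
The same holds with the indices $1$ and $2$ exchanged. Hence \emph{the original board is balanced as soon as the four facets $[a_1],[j_1],[a_2],[j_2]$ are}. In the first two, all crossings are crossings between $B$ and $A_2$. In the last two, they are crossings between $B$ and $A_1$.

\paragraph{Proof of (II).}
In a thin board of load two, one ray crosses both rays of the other switch, which must belong to an elbow. Name the switches so that $b_1$ crosses $a_1$ and $a_2$, while $b_2$ crosses neither. The line of $b_1$ meets both positive half-axes. We can therefore cut the corner with $j$ so nearly parallel to $b_1$ that their lines do not meet in $D$. The only possible crossings between $B$ and $A_i$ are then $b_1\cap a_i$ and $b_2\cap j_i$. So the four remaining facets have load at most one, and they are balanced.

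\paragraph{Proof of (I).}
Let the board have load at most $\rho$. Add an option $k$ that starts on the arm at $(-\varepsilon,0)$ and runs alongside $a_2$. If $k$ is close enough to $a_2$, it ends near the end of $a_2$, meets neither ray of $A$, and crosses only rays of $B$ that cross $a_2$. The new board has the following facets.
\begin{itemize}
\item The facet of the empty ray of the new option is the original board.
\item The facet $[k]$ has switches $A$ and $B$, and load at most $\rho$.
\item In a facet $[k\cap b]$, all crossings are between $b$ and $A$.
\item In every other facet the new option is still a switch, and all crossings lie on $k$.
\end{itemize}
Facets of the last two kinds are thin, with load at most $\rho$. So it is enough to balance $[k]$, and we may assume that $k$ belongs to the frame. In the same way we may add to the frame a segment that starts at $(0,-\varepsilon')$ and runs alongside $a_1$.

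Take $\varepsilon$ and $\varepsilon'$ small compared with the radius of $O$. Cut the corner with $\delta_1$ and $\delta_2$ nearly equal and smaller than $\varepsilon$ and $\varepsilon'$. The rays $j_1$ and $j_2$ are stopped inside $O$ by the two added segments, so they cross no ray of $B$. All crossings between $B$ and $A_i$ therefore lie on $a_i$. The four remaining facets are thin, with load at most $\rho$, and they are balanced. This proves (I), and with it Lemma~\ref{lem:reduce}. \qed

\end{document}
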